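\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fill}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\cone}{\operatorname{cone}}

\title{Erasing Equal-Length Relational Patterns with a Fixed Terminal Word Are Either Learnable or Universal over Binary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an equal-length relational pattern, the occurrences of a variable may be replaced by different strings, provided that these have the same length. Mousawi and Zilles showed that, over two letters, the erasing languages of such patterns are learnable in the limit from positive data if there are at most two blocks of variables, but not if there are three. We show that three blocks are already \emph{universal}. Every countable class of languages becomes a class of binary three-block pattern languages when each element is replaced by its own set of words and one fixed set of words is added. For indexed families, this replacement is computable. In particular, no bounded list of hypotheses suffices for learning, even with finitely many errors. We then prove two dichotomies for the binary alphabet. The patterns with a given non-empty terminal word are universal if this word contains both letters and has length at least three, and learnable otherwise. The patterns with three blocks of variables separated by two given terminal strings are universal if one string is a single letter and the other consists of two or more copies of the other letter, and learnable otherwise.
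\end{abstract}

\section{Introduction}

A pattern is a string of terminal letters and variables, and its language is obtained by substituting words for the variables~\cite{Ang80a}. The language is called erasing if the empty word may be substituted~\cite{Shi82}. Pattern languages are a standard test case for Gold's model of learning in the limit from positive data~\cite{Gold67}. The non-erasing ones are learnable~\cite{Ang80a}, whereas the erasing ones over two letters are not~\cite{Rei06}. In a relational pattern~\cite{GZ11}, the words substituted for the occurrences of a variable only have to be related. We consider the relation of having equal length~\cite{HMZ22}, always with erasing substitutions.

Under this relation a pattern cannot compare the contents of two substrings, so one might expect a rather limited class of languages. Over three or more letters the class is indeed learnable. Over two letters, small telltales are known for a subclass whose terminal blocks have length at least three~\cite{MZ25}. Recently, Mousawi and Zilles~\cite{MZ26} proved that the binary language
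\[
 L^*=\varepsilon L_{\mathrm{len}}(x_1\,aa\,x_1x_2x_2\,b\,x_3)
\]
is the union of a strictly ascending chain of languages in the class. This rules out learning for patterns with three variable blocks, that is, three maximal substrings of variables. They also proved that two blocks are learnable, and asked whether learning is possible when the terminal word, obtained by deleting all variables, has no factor $aa$ or $bb$.

One chain together with its union is a mild obstacle. A learner that may keep two hypotheses overcomes it by proposing both the union and the first member of the chain that fits the data. So the result of~\cite{MZ26} leaves open whether three blocks are only slightly harder than two. We show that they contain every obstacle that any countable class contains.

Call a class $\Cl$ \emph{universal} if, for every countable class $\mathcal L$ of subsets of $\N$, there are pairwise disjoint sets of words $B,W_0,W_1,\dots$, with every $W_n$ infinite, such that
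\[
 B\cup\bigcup\nolimits_{n\in L}W_n\in\Cl\qquad\text{for all }L\in\mathcal L,
\]
and if these sets can be chosen computably whenever $\mathcal L$ is an indexed family. Over the alphabet $\{a,b\}$, we obtain the following results.
\begin{itemize}
\item The patterns $\vec x\,aa\,\vec y\,b\,\vec z$, where $\vec x,\vec y,\vec z$ are strings of variables, generate a universal class. So do those among them whose languages contain a given finite subset of $L^*$ and are properly contained in $L^*$. Hence neither bounded lists nor randomization with a fixed positive success probability make learning possible, even if finitely many errors are tolerated (Section~\ref{sec:univ}).
\item The patterns with terminal word $aba$ generate a universal class as well (Section~\ref{sec:univ}). In particular, the question from~\cite{MZ26} has a negative answer.
\item For a fixed non-empty terminal word $s$, there is no case between learnability and universality. The class is universal if $s$ contains both letters and $|s|\ge3$, and learnable otherwise (Sections~\ref{sec:ab} and~\ref{sec:dich}).
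\item The same alternative holds for the patterns $\vec x\,u_1\,\vec y\,u_2\,\vec z$ with fixed non-empty terminal strings $u_1,u_2$. The universal cases are $(c^h,d)$ and $(c,d^h)$, for letters $c\ne d$ and $h\ge2$ (Section~\ref{sec:dich}).
\end{itemize}

From~\cite{MZ26} we take the description of patterns by monoids of gap vectors, the shift of a pair of equal terminals, and the use of alternating words as witnesses. Our new step is to encode an arbitrary periodic set in a monoid in such a way that the generator supplying the period leaves no trace in the language. Hubi\v{c}ka and Ne\v{s}et\v{r}il~\cite{HN10} showed that every countable partial order embeds into the periodic sets under inclusion; we need, and prove, a version that preserves membership of elements. Comparing learning problems by mapping languages to languages goes back to the theory of intrinsic complexity~\cite{JS96,JKW01}, which identifies the hardest \emph{learnable} classes. Here the encoded class need not be learnable.

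\section{Preliminaries}

\subsection{Skeletons, Splits, and Monoids}

Throughout, $\Sigma=\{a,b\}$ and $0\in\N$. Positions in a word $w$ are numbered from $0$, and $w[i]$ is the letter at position $i$. A pattern is a non-empty string over $\Sigma\cup X$, where $X$ is a countably infinite set of variables. Its language $\varepsilon L_{\mathrm{len}}(p)$ consists of the words obtained by replacing each occurrence of a variable by a word in $\Sigma^*$, such that occurrences of the same variable receive words of the same length.

A \emph{skeleton} is a tuple $(u_1,\dots,u_m)$ of $m\ge1$ non-empty words. We write $\Cl(u_1,\dots,u_m)$ for the class of languages of the patterns
\[
 \vec x_0\,u_1\,\vec x_1\cdots u_m\,\vec x_m,\qquad \vec x_0,\dots,\vec x_m\in X^*.
\]
For a word $s=c_1\cdots c_m$ with $c_j\in\Sigma$, we put $\Cl[s]=\Cl(c_1,\dots,c_m)$. This is the class generated by all patterns with terminal word $s$.

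Fix a skeleton. A \emph{split} of $w$ is a factorization $w=w_0u_1w_1\cdots u_mw_m$, and its \emph{vector} is $(|w_0|,\dots,|w_m|)$. A \emph{filling} of $v\in\N^{m+1}$ is a word that has a split with vector $v$. We write $\Fill(v)$ for the finite set of fillings of $v$, and $\Fill(V)=\bigcup_{v\in V}\Fill(v)$. The sum of the coordinates of $v$ is $|v|$. The monoid generated by $P$ is $\langle P\rangle$, and $\cone(P)$ is the set of non-negative real combinations of elements of $P$.

The \emph{gap vector} of a variable counts its occurrences in $\vec x_0,\dots,\vec x_m$. A pattern whose set of gap vectors is $P$ generates $\Fill(\langle P\rangle)$. Thus, as in~\cite{MZ26},
\[
 \Cl(u_1,\dots,u_m)=\{\Fill(M)\mid M\text{ is a finitely generated submonoid of }\N^{m+1}\}.
\]
We will repeatedly use a standard criterion for finite generation.

\begin{lemma}\label{lem:dickson}
Let $M$ be a submonoid of $\N^{m+1}$. If $M\subseteq\cone(Q)$ for a finite set $Q\subseteq M$, then $M$ is finitely generated.
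\end{lemma}

\begin{proof}
Rounding coefficients down, we can write each element of $M$ as $f+\sum_{q\in Q}n_qq$, where $n\in\N^Q$ and $f$ belongs to a fixed finite set of integer vectors. By Dickson's lemma, for each $f$ the set of $n$ for which this sum lies in $M$ has finitely many minimal elements. The corresponding sums, together with $Q$, generate $M$.
\end{proof}

\subsection{Learning in the Limit and Universal Classes}

A \emph{text} for a non-empty language $L$ is an infinite sequence whose set of entries is $L$. An \emph{indexed family} is a sequence $(L_i)_{i\in\N}$ of languages for which $w\in L_i$ is decidable from $(i,w)$. Each class $\Cl(u_1,\dots,u_m)$ is an indexed family, indexed by the finite sets of gap vectors. A family is \emph{learnable} if some algorithm, on the growing initial segments of any text for any member $L$, outputs a sequence of indices that converges to an index of $L$. A \emph{telltale} of $L$ in a class is a finite set $T\subseteq L$ such that no $L'$ in the class satisfies $T\subseteq L'\subsetneq L$.

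\begin{theorem}[Angluin~\cite{Ang80b}]\label{thm:angluin}
An indexed family $(L_i)_{i\in\N}$ of non-empty languages is learnable if and only if some algorithm, given $i$, enumerates a telltale of $L_i$ in the family.
\end{theorem}

The enumeration is not required to halt. We now define our main notion. Languages over any countable domain may be viewed as subsets of $\N$.

\begin{definition}
A \emph{frame} is a sequence $B,W_0,W_1,\dots$ of pairwise disjoint subsets of $\Sigma^*$ in which every $W_n$ is non-empty. It is \emph{effective} if an algorithm determines, for a given word, whether it lies in one of these sets and, if so, in which. The \emph{copy} of $L\subseteq\N$ in the frame is
\[
 K(L)=B\cup\bigcup\nolimits_{n\in L}W_n.
\]
A class $\Cl$ is \emph{universal} if, for every sequence $(L_i)_{i\in\N}$ of subsets of $\N$, there is a frame with all $W_n$ infinite and $K(L_i)\in\Cl$ for all $i$, and if this frame can be chosen effective whenever $(L_i)_{i\in\N}$ is an indexed family.
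\end{definition}

For pattern languages, neither range of classes could be enlarged. There are only countably many patterns. Moreover, in an effective frame the first word $w_n$ of $W_n$ is computable, so every set whose copy is a pattern language belongs to the indexed family of the sets $\{n\mid w_n\in\varepsilon L_{\mathrm{len}}(p)\}$.

A class and its copy pose the same learning problem.

\begin{observation}\label{obs:transfer}
In any frame, $L\in\mathcal L$ has a telltale in $\mathcal L$ if and only if $K(L)$ has one in $\{K(L')\mid L'\in\mathcal L\}$. If the frame is effective and $(L_i)$ is an indexed family of non-empty sets, then $(K(L_i))$ is an indexed family, which is learnable if and only if $(L_i)$ is.
\end{observation}

\begin{proof}
We have $L'\subseteq L$ if and only if $K(L')\subseteq K(L)$. For finite $T\subseteq K(L)$, let $T'=\{n\mid T\cap W_n\ne\emptyset\}$. Then $T\subseteq K(L')$ if and only if $T'\subseteq L'$. Every finite $T'\subseteq L$ arises in this way from $T=\{w_n\mid n\in T'\}$. In an effective frame, both translations can be applied to enumerations, so Theorem~\ref{thm:angluin} gives the last claim.
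\end{proof}

Universality passes to superclasses. It is also preserved by exchanging $a$ and $b$, by reversing all words, and by attaching a fixed prefix and a fixed suffix to all words.

\section{Universality over Binary Alphabets}\label{sec:univ}

We first encode an arbitrary countable class by periodic sets, and then encode periodic sets by patterns. A set $S\subseteq\N$ is \emph{periodic} if, for some period $\pi\ge1$, membership of $k$ in $S$ depends only on $k\bmod\pi$. No exceptional initial segment is allowed. To achieve this we use a stopping digit, a device familiar from Toeplitz sequences~\cite{JK69}.

\begin{lemma}\label{lem:periodic}
For every sequence $(L_i)_{i\in\N}$ of subsets of $\N$, there is a map $r:\N\to\N$ that takes every value infinitely often and for which every $r^{-1}(L_i)$ is periodic. For an indexed family, $r$ can be chosen computable.
\end{lemma}

\begin{proof}
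By interleaving, assume that every singleton occurs among the $L_i$. Let $\chi(n)\in\{1,2\}^{\N}$ have entry $2$ at position $i$ exactly if $n\in L_i$. Read the ternary digits of $k\in\N$, padded with leading zeros, starting from the least significant one. Let $\sigma(k)\in\{1,2\}^*$ be the string read before the first $0$. Among the numbers $n\le|\sigma(k)|$ for which $\chi(n)$ has the longest common prefix with $\sigma(k)$, let $r(k)$ be the least. This is computable for an indexed family.

Fix $i$. Choose $t\ge i+1$ such that every string of length $i+1$ that is a prefix of some $\chi(n)$ is a prefix of one with $n\le t$. We claim that $k\bmod3^t$ determines whether $r(k)\in L_i$. This residue determines whether $|\sigma(k)|<t$. If so, it also determines $\sigma(k)$ and hence $r(k)$. Otherwise it determines the prefix $\tau$ of $\sigma(k)$ of length $i+1$, and there are two cases.
\begin{itemize}
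\item Some $\chi(n)$ begins with $\tau$. Then one with $n\le t\le|\sigma(k)|$ does, so $\chi(r(k))$ begins with $\tau$. The last digit of $\tau$ tells whether $r(k)\in L_i$.
\item No $\chi(n)$ begins with $\tau$. Then every $\chi(n)$ has the same longest common prefix with $\sigma(k)$ as with $\tau$. The maximum of its length over all $n\in\N$ is attained at some $n\le t$. So $r(k)$ is the least $n\in\N$ attaining this maximum, which depends only on $\tau$.
\end{itemize}
Thus $r^{-1}(L_i)$ has period $3^t$.

Finally, let $L_i=\{n\}$. There are infinitely many $k$ for which $\sigma(k)$ is a prefix of $\chi(n)$ of length greater than $\max(i,n)$. For each of them, $\chi(r(k))$ also begins with $\sigma(k)$. Hence $r(k)\in L_i$, that is, $r(k)=n$.
\end{proof}

\begin{corollary}\label{cor:periodic}
If $B,V_0,V_1,\dots$ is an effective frame in which the copy of every periodic set belongs to $\Cl$, then $\Cl$ is universal.
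\end{corollary}

\begin{proof}
Given $(L_i)$, take $r$ from Lemma~\ref{lem:periodic} and put $W_n=\bigcup_{r(k)=n}V_k$. The copy of $L_i$ in the frame $B,W_0,W_1,\dots$ equals the copy of $r^{-1}(L_i)$ in the given frame.
\end{proof}

We will store a periodic set on a line $e+\N g$ inside a monoid. For finite generation, the monoid has to contain a multiple of $g$, and this multiple depends on the set. The second condition below ensures that it contributes no words of its own.

\begin{lemma}\label{lem:line}
Fix a skeleton $(u_1,\dots,u_m)$, a finitely generated monoid $M\subseteq\N^{m+1}$, and linearly independent vectors $e,g\in M$. Put $A=\N g$ and $H=e+\N g$. Assume the following.
\begin{enumerate}
\item[(C1)] Let $v,v'\in M$. If $v+v'\in A$, then $v,v'\in A$. If $v+v'\in H$, then one of $v,v'$ lies in $A$ and the other in $H$.
\item[(C2)] There is $k_0\ge1$ such that $\Fill(kg)\subseteq\Fill(M\setminus(A\cup H))$ for all $k\ge k_0$.
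\item[(C3)] For every $k\in\N$, some filling of $e+kg$ has no other split vector in $M$.
\end{enumerate}
Let $M^\circ=\{0\}\cup(M\setminus(A\cup H))$. Then
\[
 B=\Fill(M^\circ),\qquad V_k=\Fill(e+kg)\setminus B\quad(k\in\N)
\]
is an effective frame in which the copy of every periodic set belongs to $\Cl(u_1,\dots,u_m)$. In particular, this class is universal.
\end{lemma}

\begin{proof}
The sets $A$ and $H$ are disjoint. Each $V_k$ is non-empty by (C3), and words in different sets $V_k$ have different lengths. The frame is effective because a word has finitely many splits and membership in $M$ is decidable.

Let $S$ be periodic, and choose a period $\pi\ge k_0$. Define
\[
 M_S=M^\circ\cup\N\pi g\cup\{e+kg\mid k\in S\}.
\]
We check that $M_S$ is a monoid. Let $v,v'\in M_S$. If $v+v'\notin A\cup H$, then $v+v'\in M^\circ$. If $v+v'\in A$, then by (C1) both summands lie in $M_S\cap A=\N\pi g$, and so does their sum. If $v+v'\in H$, then by (C1) the summands are $j\pi g$ and $e+kg$ with $k\in S$. Their sum lies in $M_S$ because $k+j\pi\in S$.

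Next, $M_S$ contains a positive multiple of every generator $v$ of $M$. If $v\in A$, it contains $\pi v$. If $v\notin A$, then $2v\notin A\cup H$ by (C1), so it contains $2v$. By Lemma~\ref{lem:dickson}, $M_S$ is finitely generated.

Finally, (C2) gives $\Fill(\N\pi g)\subseteq B$. Therefore $\Fill(M_S)=B\cup\bigcup_{k\in S}V_k$ is the copy of $S$, and Corollary~\ref{cor:periodic} applies.
\end{proof}

We apply this lemma twice. The first application refines the construction in~\cite{MZ26}.

\begin{theorem}\label{thm:aab}
For every $h\ge2$, the class $\Cl(a^h,b)$ is universal.
\end{theorem}

\begin{proof}
Let
\[
 e=(1,1,0),\qquad g=(0,4,0),\qquad M=\langle e,\ g,\ (1,3,0),\ (0,0,1)\rangle.
\]
Every $(x,y,z)\in M$ satisfies $x\equiv y\pmod2$, and $M$ contains $(1,y,0)$ for every odd $y\ge1$.

\emph{(C1).} The elements of $M$ with $x=z=0$ are exactly those of $A$, which gives the first part. If $v+v'=(1,4k+1,0)$, then one summand has $x=z=0$ and thus lies in $A$. The other then has the form $(1,4k'+1,0)$ and lies in $H$.

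\emph{(C2).} Let $k\ge1$. A filling of $kg$ is a word $a^hwb$ with $|w|=4k$. If $w$ begins with $b$, the filling has the split vector $(0,0,4k)$. If $w$ begins with $a$, we move the block $a^h$ one position to the right and obtain $(1,4k-1,0)$. Both vectors lie in $M\setminus(A\cup H)$.

\emph{(C3).} Consider the filling
\[
 b\cdot a^h\cdot(ba)^{2k}b\cdot b
\]
of $e+kg=(1,4k+1,0)$. Since $h\ge2$, it contains $a^h$ only once, so every split has $x=1$. The possible values of $y$ are $0,2,\dots,4k$ and $4k+1$. Only the last is odd, so $e+kg$ is the only split vector in $M$.
\end{proof}

\begin{example}
For $h=2$, the witnesses in (C3) are $baabb$, $baabababb$, and so on. For $S=\emptyset$ and $\pi=1$, the monoid $M_S=M\setminus H$ is generated by
\[
 (0,4,0),\ (1,3,0),\ (0,0,1),\ (1,1,1),\ (2,2,0),\ (2,4,0),\ (3,3,0).
\]
The pattern with these gap vectors generates none of the witnesses. For any periodic set $S$, a pattern for $M_S$ generates the $k$th witness exactly if $k\in S$.
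\end{example}

Universality persists after any finite amount of data from $L^*$ has been seen.

\begin{corollary}\label{cor:local}
For every finite $T\subseteq L^*$, the class $\{L\in\Cl(aa,b)\mid T\subseteq L\subsetneq L^*\}$ is universal.
\end{corollary}

\begin{proof}
Take $M$ and the frame $B,V_0,V_1,\dots$ from the proof of Theorem~\ref{thm:aab}, with $h=2$. The pattern for $L^*$ has the monoid
\[
 M^*=\{(x,y,z)\in\N^3\mid y\ge x,\ y\equiv x\pmod 2\}\supseteq M.
\]
Every vector in $M^*\setminus M$ has the form $(0,y,z)$ with even $y\ge2$. As in (C2), each of its fillings is a filling of $(0,0,y+z)$ or of $(1,y-1,z)$, and both vectors lie in $M$. Since (C2) holds with $k_0=1$, we obtain $L^*=\Fill(M)=B\cup\bigcup_kV_k$.

Choose $t$ with $T\subseteq B\cup\bigcup_{k<t}V_k$, and put
\[
 B'=B\cup\bigcup\nolimits_{(k\bmod(t+2))<t}V_k,\qquad V'_k=V_{(t+2)k+t}.
\]
This frame is effective. The copy of a periodic set in it is the copy of another periodic set in the original frame, so it belongs to $\Cl(aa,b)$. It contains $T$, is contained in $L^*$, and is disjoint from $V_{t+1}$. Now apply Corollary~\ref{cor:periodic}.
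\end{proof}

The second application needs no equal adjacent terminals. Instead of shifting a block, it forces a new occurrence of the whole terminal word inside a gap.

\begin{theorem}\label{thm:aba}
The class $\Cl[aba]$ is universal.
\end{theorem}

\begin{proof}
Let $M$ be the monoid of the pattern $x_1\,a\,x_2\,b\,x_3x_3\,a\,x_1x_4x_4$, that is,
\[
 M=\{(x,y,y',z)\in\N^4\mid y'\text{ is even},\ x\le z,\ x\equiv z\pmod2\}.
\]
Let $e=(0,1,0,0)$ and $g=(0,0,2,0)$.

\emph{(C1).} Among the elements of $M$ with $x=z=0$, those with $y=0$ form $A$ and those with $y=1$ form $H$. The condition follows.

\emph{(C2).} Let $k\ge3$ and let $w$ be a filling of $kg$. Then $w[0]=a$, $w[1]=b$, and the last letter is $w[2k+2]=a$. At least one row of the following table applies.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
condition & positions of the terminals & split vector\\
\hline
$w[3]=b$ & $0,\ 3,\ 2k+2$ & $(0,2,2k-2,0)$\\
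$w[4]=a$ & $0,\ 1,\ 4$ & $(0,0,2,2k-2)$\\
$w[5]=b$ & $0,\ 5,\ 2k+2$ & $(0,4,2k-4,0)$\\
$w[3]w[4]w[5]=aba$ & $3,\ 4,\ 5$ & $(3,0,0,2k-3)$\\
\hline
\end{tabular}
\end{center}
All four vectors lie in $M\setminus(A\cup H)$.

\emph{(C3).} Consider the filling $a\cdot b\cdot b\cdot(ba)^k\cdot a$ of $e+kg$. Its only $b$ at an even position is at position $2$, and its only $a$ at an odd position is its last letter. Take a split with terminals at positions $i<j<l$ and vector $(x,y,y',z)\in M$. The coordinates add up to $2k+1$, and both $y'$ and $x+z$ are even, so $y$ is odd. Thus $j-i$ is even and $l-j$ is odd. Since $i$ carries an $a$ and is not the last position, it is even. So $j$ is even, which forces $j=2$ and $i=0$. Then $l$ is odd and must be the last position. The vector is therefore $e+kg$.
\end{proof}

By Observation~\ref{obs:transfer}, these classes inherit counterexamples from the general theory. For instance, Angluin~\cite{Ang80b} constructed an indexed family that has telltales but is not learnable. There is thus such a family consisting of languages in $\Cl(aa,b)$.

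Universality also defeats much weaker success criteria. Call two languages \emph{finite variants} of each other if their symmetric difference is finite. The next proof combines locking sequences~\cite{BB75} with cofinite sets, which also underlie the lower bounds for list identification in~\cite{CPT25}.

\begin{corollary}\label{cor:list}
Let $\Cl$ be a universal class of non-empty languages. Neither of the following learners exists, even without any computability requirement.
\begin{enumerate}
\item A learner that outputs at most $k$ languages in each step, for a fixed $k$, such that on every text for every $L\in\Cl$, all but finitely many of its lists contain a finite variant of $L$.
\item A randomized learner with a countable hypothesis space such that, for a fixed $\delta>0$ and on every text for every $L\in\Cl$, with probability at least $\delta$ all but finitely many of its hypotheses are finite variants of $L$.
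\end{enumerate}
In particular, no finite team of learners identifies $\Cl$.
\end{corollary}

\begin{proof}
Take a frame with infinite sets $W_n$ such that $K_D=K(\N\setminus D)\in\Cl$ for every finite $D$. Suppose that a learner as in (1) exists. Say that a finite sequence over $K_D$ \emph{locks} $K_D$ if the learner's list contains a finite variant of $K_D$ on this sequence and on all its extensions over $K_D$. Every finite sequence over $K_D$ extends to a locking one. Otherwise, by alternately appending the next word of $K_D$ and extending to a sequence on which the list is wrong, we would obtain a text on which the learner fails.

Let $D_0=\emptyset$, and let $\tau_0$ lock $K_{D_0}$. Given $D_t$ and $\tau_t$, choose $n\notin D_t$ such that no word of $W_n$ occurs in $\tau_t$. Put $D_{t+1}=D_t\cup\{n\}$, and extend $\tau_t$ to a sequence $\tau_{t+1}$ that locks $K_{D_{t+1}}$. The list on $\tau_k$ then contains finite variants of $K_{D_0},\dots,K_{D_k}$. Any two of these $k+1$ languages differ in infinitely many words, a contradiction.

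Given a learner as in (2), list one language from each class of finite variants in which its current hypothesis lies with probability at least $\delta/2$. There are at most $2/\delta$ such classes. On a text for $L$, the class of $L$ is among them from some step on. This contradicts (1).
\end{proof}

\section{Learning of Patterns with Terminal Word $ab$}\label{sec:ab}

Theorem~\ref{thm:aab} requires $h\ge2$. For $h=1$, splits are still ambiguous: every filling of a vector with a non-zero middle coordinate has a second split. Nevertheless, learning is possible.

\begin{theorem}\label{thm:ab}
The class $\Cl[ab]=\Cl(a,b)$ is learnable.
\end{theorem}

For $0\le i<j<n$, let
\[
 [i,j]_n=(i,\ j-i-1,\ n-j-1).
\]
The fillings of this vector are the words of length $n$ with $a$ at position $i$ and $b$ at position $j$. Every vector in $\N^3$ has exactly one such representation. For a monoid $M\subseteq\N^3$, let $G_n(M)$ be the acyclic graph on $\{0,\dots,n-1\}$ with an edge $i\to j$ whenever $[i,j]_n\in M$. A word of length $n$ lies in $\Fill(M)$ exactly if some edge leads from a position carrying $a$ to one carrying $b$.

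A \emph{detour} for $[i,j]_n\in M$ is a path from $i$ to $j$ in $G_n(M)$ with at least two edges. Let $E(M)$ be the set of vectors in $M$ without a detour. These are the edges of the transitive reductions~\cite{AGU72} of the graphs $G_n(M)$.

\begin{lemma}\label{lem:paths}
Let $M,M'$ be submonoids of $\N^3$.
\begin{enumerate}
\item $\Fill([i,j]_n)\subseteq\Fill(M)$ if and only if $G_n(M)$ has a path from $i$ to $j$.
\item $\Fill(E(M))=\Fill(M)$.
\item If $v\in E(M)$ and $\Fill(v)\subseteq\Fill(M')\subseteq\Fill(M)$, then $v\in M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A path from an $a$ to a $b$ contains an edge from an $a$ to a $b$. If there is no path, write $a$ at $i$ and at all positions reachable from $i$, and $b$ elsewhere. This gives a filling of $[i,j]_n$ outside $\Fill(M)$.

(2) Given an edge from an $a$ to a $b$, take a longest path between its ends. None of its edges has a detour, and one of them leads from an $a$ to a $b$.

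(3) Let $v=[i,j]_n$. By (1), $G_n(M')$ has a path from $i$ to $j$, and each of its edges can be replaced by a path in $G_n(M)$. Since $v$ has no detour, the path in $G_n(M')$ is a single edge.
\end{proof}

We aim to show that $\langle E(M)\rangle$ is finitely generated whenever $M$ is. The next lemma excludes the situation exploited in Section~\ref{sec:univ}, where a direction $g$ was dispensable but every point on a line $e+\N g$ was needed.

\begin{lemma}\label{lem:dilate}
Let $e,g\in M$. If $e+\N g\subseteq E(M)$, then $g\in E(M)$.
\end{lemma}

\begin{proof}
Write $e=[i,j]_n$, and put $k=j-i$, $n'=|g|+2$ and $n''=n+k|g|$. For all $0\le p<q<n'$ we have
\[
 e+k\,[p,q]_{n'}=[i+kp,\ i+kq]_{n''}.
\]
Hence the map $p\mapsto i+kp$ sends edges of $G_{n'}(M)$ to edges of $G_{n''}(M)$. It would send a detour for $g$ to a detour for $e+kg$.
\end{proof}

\begin{lemma}\label{lem:short}
If $M$ is finitely generated, there is a number $\ell$ such that every vector in $M\setminus E(M)$ has a detour with fewer than $\ell$ edges.
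\end{lemma}

\begin{proof}
We may assume that some detour $p_0<\dots<p_\lambda$ exists, say in $G_n(M)$. The vectors $[p_0,p_1]_n$, $[p_0,p_\lambda]_n$ and $[p_{\lambda-1},p_\lambda]_n$ are non-collinear points of the plane $x+y+z=n-2>0$, so they are linearly independent. Thus the group $\Lambda$ generated by $M$ contains $\mu\Z^3$ for some $\mu\ge1$.

There is $\gamma\in M$ with
\begin{equation}\label{eq:conductor}
 \gamma+(\Lambda\cap\cone(M))\subseteq M.
\end{equation}
Indeed, rounding coefficients down shows that $\Lambda\cap\cone(M)\subseteq F+M$ for a finite set $F\subseteq\Lambda$. Write each $f\in F$ as $v_f-v'_f$ with $v_f,v'_f\in M$, and take $\gamma=\sum_fv'_f$. Put $C=2|\gamma|+1$ and $\ell=(2\mu+3)C$.

Now let $p_0<\dots<p_\lambda$ be a shortest detour for some vector $[p_0,p_\lambda]_n\in M$, and suppose that $\lambda\ge\ell$. Among the $\mu+1$ indices $2C,4C,\dots,2(\mu+1)C$ there are two, say $s+1<t$, with $p_{s+1}\equiv p_t\pmod\mu$. The vector $v=[p_s,p_t]_n$ is congruent to $[p_s,p_{s+1}]_n$ modulo $\mu\Z^3$, so $v\in\Lambda$. We will show that $v\in M$. As $s\ge1$, the edge $p_s\to p_t$ then yields a shorter detour, a contradiction.

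Extend the notation $[i,j]_n$ to all real $i,j$. The set $\Pi$ of pairs $(i,j)$ with $[i,j]_n\in\cone(M)$ is convex. For $q=s+C$, it contains the rectangle
\[
 R=\{(i,j)\mid p_0\le i\le p_q,\ p_{q+1}\le j\le p_\lambda\}.
\]
To see this, note that the corners $(p_0,p_\lambda)$ and $(p_q,p_{q+1})$ are edges of $G_n(M)$. The corner $(p_0,p_{q+1})$ lies between $(p_0,p_1)$ and $(p_0,p_\lambda)$, and the corner $(p_q,p_\lambda)$ lies between $(p_0,p_\lambda)$ and $(p_{\lambda-1},p_\lambda)$. Each of the numbers $s$, $q-s$, $t-q-1$ and $\lambda-t$ is at least $C$. So $(p_s,p_t)$ lies in $R$ at distance at least $C$ from each side.

Let $N=|v|=n-2$. Since $N\ge\lambda-1>2|\gamma|$, we can define
\[
 v'=\frac{N}{N-|\gamma|}\,(v-\gamma)=v+\frac{|\gamma|\,v-N\gamma}{N-|\gamma|}.
\]
Every coordinate of $|\gamma|v-N\gamma$ is a difference of two numbers between $0$ and $|\gamma|N$. Hence $v'$ differs from $v$ by at most $2|\gamma|<C$ in each coordinate. As $|v'|=N$, it follows that $v'=[i',j']_n$ for some $(i',j')\in R$. Therefore $v-\gamma\in\Lambda\cap\cone(M)$, and (\ref{eq:conductor}) gives $v\in M$.
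\end{proof}

\begin{lemma}\label{lem:efg}
If $M$ is finitely generated, then so is $\langle E(M)\rangle$.
\end{lemma}

\begin{proof}
Ginsburg and Spanier~\cite{GS66} proved that a subset of $\N^3$ is first-order definable in $(\N,+)$ exactly if it is a finite union of sets $e+\langle Q\rangle$, with $e\in\N^3$ and finite $Q\subseteq\N^3$. The monoid $M$ is definable. By Lemma~\ref{lem:short}, the existence of a detour can be expressed by a first-order formula, so $E(M)$ is definable as well. Write $E(M)$ as such a finite union.

Consider one of its sets $e+\langle Q\rangle$ and a vector $q\in Q$. Since $e+\N q\subseteq M$ and $\cone(M)$ is closed, $q$ lies in $\cone(M)$. As $q$ and the generators of $M$ are integer vectors, some positive integer multiple $g$ of $q$ lies in $M$. Then $e+\N g\subseteq E(M)$, and Lemma~\ref{lem:dilate} gives $g\in E(M)$. The finitely many vectors $e$ and $g$ obtained in this way lie in $E(M)$, and their cone contains $\langle E(M)\rangle$. Now apply Lemma~\ref{lem:dickson}.
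\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ab}]
Given generators of $M$, membership in $E(M)$ is decidable. Enumerate $E(M)$ as $v_0,v_1,\dots$, and add $\Fill(v_t)$ to $T$ whenever $v_t\notin\langle v_0,\dots,v_{t-1}\rangle$. By Lemma~\ref{lem:efg}, this happens only finitely often. Suppose that $T\subseteq\Fill(M')\subseteq\Fill(M)$. By Lemma~\ref{lem:paths}(3), $M'$ contains every selected vector $v_t$, and hence all of $E(M)$. By Lemma~\ref{lem:paths}(2), $\Fill(M')=\Fill(M)$. So $T$ is a telltale, and Theorem~\ref{thm:angluin} applies.
\end{proof}

\section{Dichotomies for Terminal Words and for Three Variable Blocks}\label{sec:dich}

We can now complete both classifications. In each of them, the two alternatives exclude each other by Corollary~\ref{cor:list}.

\begin{theorem}\label{thm:dich}
Let $\Sigma=\{a,b\}$ and $s,u_1,u_2\in\Sigma^+$.
\begin{enumerate}
\item If $s$ contains both letters and $|s|\ge3$, then $\Cl[s]$ is universal. Otherwise it is learnable.
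\item If $(u_1,u_2)$ equals $(c^h,d)$ or $(c,d^h)$ for letters $c\ne d$ and some $h\ge2$, then $\Cl(u_1,u_2)$ is universal. Otherwise it is learnable.
\end{enumerate}
\end{theorem}

The remaining learnable cases follow from two lemmas. Call a vector \emph{rigid} if it has a filling with only one split. The termination argument in the first lemma is of the kind used for finite elasticity by Wright~\cite{Wri89} and Kanazawa~\cite{Kan98}.

\begin{lemma}\label{lem:rigid}
Fix a skeleton $(u_1,\dots,u_m)$. If $2v$ is rigid for every $v\in\N^{m+1}$, then $\Cl(u_1,\dots,u_m)$ is learnable.
\end{lemma}

\begin{proof}
Let $M=\langle P\rangle$ with $P$ finite, and let $L=\Fill(M)$. Call a finitely generated monoid $M'$ a \emph{candidate} if $2P\subseteq M'$ and $2M'\subseteq M$, where $2V=\{2v\mid v\in V\}$. This property is decidable from generators of $M'$. By rigidity, $\Fill(2P)\subseteq\Fill(M')\subseteq L$ implies that $M'$ is a candidate.

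Start with $T=\Fill(2P)$. Search for a candidate $M'$ and a word $w$ with $T\subseteq\Fill(M')$ and $w\in L\setminus\Fill(M')$. Whenever the search succeeds, add $w$ to $T$ and search again. If only finitely many words are added, the final set is a telltale of $L$. By Theorem~\ref{thm:angluin}, it remains to exclude an infinite run.

Such a run gives candidates $M_1,M_2,\dots$ and words $w_1,w_2,\dots$ with $w_i\notin\Fill(M_i)$ and $w_i\in\Fill(M_j)$ for $i<j$. The word $w_1$ has finitely many split vectors, so one of them lies in infinitely many $M_j$. Discard all other indices $j>1$, repeat this for the next remaining index, and so on. After renumbering, each $w_i$ has a split vector $v_i$ that lies in $M_j$ for all $j>i$. Then
\[
 v_j\notin M_j\supseteq\langle2P\cup\{v_1,\dots,v_{j-1}\}\rangle\qquad\text{for all }j.
\]
So $\langle2P\cup\{v_1,v_2,\dots\}\rangle$ is not finitely generated. But each $v_i$ lies in a candidate and hence in $\cone(2P)$. This contradicts Lemma~\ref{lem:dickson}.
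\end{proof}

\begin{lemma}\label{lem:fillings}
Suppose that $(u_1,u_2)$ is not of the form $(c^h,d)$ or $(c,d^h)$ with letters $c\ne d$ and $h\ge1$. Then every vector $(x,y,z)$ with even $y$ is rigid.
\end{lemma}

\begin{proof}
We first choose a word $w$ of length $y$ such that $u_1$ occurs in $u_1w$ only as a prefix, and $u_2$ occurs in $wu_2$ only as a suffix.

If there is a letter $c$ such that neither $u_1$ nor $u_2$ lies in $c^+$, take $w=c^y$. An occurrence of $u_1$ in $u_1c^y$ at a position $p\ge1$ would give $u_1[i]=(u_1c^y)[i+p]$ for all $i<|u_1|$. Downward induction on $i$ would then yield $u_1\in c^+$. The argument for $u_2$ is symmetric. If there is no such letter, then $u_1=c^h$ and $u_2=d^l$ with $c\ne d$. By assumption $h,l\ge2$, and $w=(dc)^{y/2}$ works.

Let $\sigma$ be the letter different from the first letter of $u_1$, and $\tau$ the letter different from the last letter of $u_2$. In a split of $\sigma^xu_1wu_2\tau^z$, the block $u_1$ cannot start in $\sigma^x$, and $u_2$ cannot end in $\tau^z$. The two blocks are disjoint and in order, so the first lies within $u_1w$ and the second within $wu_2$. By the choice of $w$, the split is unique.
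\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
We begin with (2). The universal cases follow from Theorem~\ref{thm:aab} by exchanging letters and reversing words. The skeletons $(a,b)$ and $(b,a)$ are covered by Theorem~\ref{thm:ab} and symmetry. All other skeletons $(u_1,u_2)$ are covered by Lemmas~\ref{lem:rigid} and~\ref{lem:fillings}.

For (1), suppose that $s$ contains both letters and $|s|\ge3$. Then $s=\omega f\omega'$, where $f$ is one of $ccd$, $cdd$, $cdc$ for letters $c\ne d$. The class $\Cl[f]$ contains $\Cl(cc,d)$, $\Cl(c,dd)$ or $\Cl[cdc]$, respectively, so it is universal by (2) or by Theorem~\ref{thm:aba}. Since $\omega L\omega'\in\Cl[s]$ for all $L\in\Cl[f]$, the class $\Cl[s]$ is universal too.

The words $ab$ and $ba$ have already been treated. Finally, if $s$ is a power of one letter, then filling all gaps with the other letter shows that every vector is rigid, and Lemma~\ref{lem:rigid} applies.
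\end{proof}

\section{Conclusions}

Over a binary alphabet, adding a third variable block turns a learnable class of erasing equal-length pattern languages into one that contains a copy of every countable class (Theorem~\ref{thm:aab}). This already happens between the language $L^*$ of~\cite{MZ26} and any of its finite subsets (Corollary~\ref{cor:local}). The positive result for two blocks therefore cannot be extended to three by allowing bounded lists, finite teams, a fixed positive success probability, or finitely many errors (Corollary~\ref{cor:list}). When the terminal word is fixed, or when two terminal strings separating three variable blocks are fixed, universality is the only way in which learning fails (Theorem~\ref{thm:dich}).

Two questions remain. First, Theorem~\ref{thm:dich} does not cover arbitrary skeletons, and we do not know whether every class $\Cl(u_1,\dots,u_m)$ is learnable or universal. Second, our frames are effective for indexed families, but the proof of Lemma~\ref{lem:periodic} does not compute the period $3^t$ from $i$. It would be interesting to know whether some fixed skeleton admits effective frames in which a pattern for the copy of $L_i$ is computable from $i$.

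\end{document}
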